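\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\Err}{{\rm Err}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dom}{dom}

\title{Limits on evidence accumulation at a fixed information gain\\ in changing environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer who tracks a changing environment may receive evidence as white noise, as discrete clicks, or as a mixture of the two. With white noise, ideal performance depends on one number, the information $m$ gained over an average environmental epoch. Can another kind of evidence make better use of the same information? We study this question for two states that switch at equal rates, in the stationary regime. For large $m$, every memoryless evidence stream leaves an error probability of at least $(\ln m+1-\gamma)/m-O(m^{-2}\ln^3m)$, uniformly over streams, where $\gamma$ is Euler's constant. White noise attains this bound up to the remainder, and sparse clicks miss it by at most $(\gamma+o(1))/m$. Among memoryless streams that treat the two states symmetrically, white noise is the unique maximizer of the observer's mean belief for every $m$. Memorylessness cannot be dropped: as $m\to\infty$, regularly spaced observations halve the error averaged over interrogation times, and no periodic schedule gains a larger factor.
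\end{abstract}

\section{Introduction}

A nurse who needs to know whether a patient has a fever can watch a noisy monitor, or rely on occasional readings that are almost always right. Suppose the two sources supply the same amount of information per hour. Because the patient's condition keeps changing, they need not be equally useful. Information is wasted when it comes too late, and also when it comes in larger portions than the decision requires.

Both kinds of evidence are used in experiments. Human subjects have been asked to follow the switching direction of a noisy visual display~\cite{glaze}, and rats to follow the switching rates of two click trains~\cite{piet}. Veliz-Cuba, Kilpatrick and Josi\'c~\cite{vkj} described the ideal observer in such tasks by a nonlinear stochastic differential equation (SDE), which for Gaussian observations is the filter of Wonham~\cite{wonham}. They concluded that accuracy is governed by the information $m$ gained over an average environmental epoch. Later numerical work computed this accuracy in detail~\cite{barendregt}. It also showed that a single signal-to-noise ratio describes click tasks well, but not exactly when clicks are sparse~\cite{radillo}.

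More is known when the distribution of the observations is held fixed and switches become rare. Khasminskii and Zeitouni~\cite{kz} found the leading term of the optimal error, which is $\ln m/m$ for two symmetric alternatives. Linear filters attain the same order~\cite{zhao}. For a single change, renewal theory gives the next term in the detection delay, again for a fixed, non-lattice distribution~\cite{tv}.

However, these expansions do not say which evidence is best at a given $m$. All fixed symmetric distributions tie at leading order, and the best one could depend on $m$. Indeed, clicks whose size grows with $m$ come very close to white noise, through a lattice effect that the expansions do not cover. Answering the question requires a bound that is uniform over all kinds of evidence.

We prove such a bound for two states that switch at equal rates, and for all evidence streams with stationary independent increments in each state. For large $m$, no such stream lowers the error of the SDE in~\cite{vkj} by more than a fraction $O(m^{-1}\ln^2m)$ of its value. If the stream is also symmetric, the SDE gives an exact upper bound on the mean belief for every $m$, and an upper bound on accuracy to leading order as $m\to0$. Finally, we show that for large $m$ periodic timing of the evidence can lower the time-averaged error by a factor of two, and no more.

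\section{White noise evidence in a changing environment}\label{S:white}

We start with the model of~\cite{vkj}, which will be our benchmark. The state of the environment, $H(t)=\pm1$, is a stationary telegraph process. Time is measured in units of the mean epoch, so both switching rates equal one. The observer has seen all past evidence, and its \emph{belief} $y$ is the logarithm of the posterior odds of $H(t)=1$. For Gaussian observations,
\begin{equation}\label{E:sde}
\d y=mH(t)\,\d t+\sqrt{2m}\,\d W_t-2\sinh(y)\,\d t .
\end{equation}

It is convenient to use the posterior mean $x=\tanh(y/2)$ of $H$ as well. We measure performance by the \emph{error} under interrogation and by the \emph{mean belief} in the true state,
\[
\Err=\tfrac12\big(1-\E|x|\big),\qquad \bar y=\E[Hy]=\E[xy].
\]
No decision rule errs with probability less than $\Err$. The mean belief is the average of the two Kullback--Leibler divergences between the laws of the past evidence given $H(t)=1$ and given $H(t)=-1$. Thus $m$ is the information gained per epoch, and $\bar y$ is the information retained.

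For Eq.~\eqref{E:sde}, $x$ is a diffusion with drift $-2x$ and noise amplitude $\sqrt{m/2}\,(1-x^2)$~\cite{wonham}. Its stationary density, written in terms of $y$, is proportional to $\cosh^2(y/2)\exp(-2\cosh(y)/m)$. Integration gives
\begin{equation}\label{E:white}
\Err_W(m)=\frac12-\frac{m\,\e^{-2/m}}{4(K_0+K_1)},\qquad \bar y_W(m)=\frac{mK_0}{2(K_0+K_1)},
\end{equation}
where the modified Bessel functions $K_0$ and $K_1$ are evaluated at $2/m$. Their standard expansions show that
\begin{align}
\Err_W(m)&=\frac{\ln m+1-\gamma}{m}+O\Big(\frac{\ln^2m}{m^2}\Big), && m\to\infty,\label{E:large}\\
\Err_W(m)&=\frac12-\sqrt{\frac{m}{16\pi}}+O(m^{3/2}), && m\to0.\label{E:small}
\end{align}

\section{General evidence streams in a changing environment}\label{S:general}

A \emph{memoryless stream} is specified by a number $m_0\ge0$ and a measure $\nu$ on $\mathbb R\setminus\{0\}$. The observer receives the white noise signal $m_0H\,\d t+\sqrt{2m_0}\,\d W_t$, along with clicks that carry a real label $\ell$. Given the environment, the clicks are independent of $W$ and form a Poisson process with intensity $\e^{H\ell/2}\nu(\d\ell)$. A click with label $\ell$ therefore has log-likelihood ratio $\ell$. The stream is \emph{symmetric} if $\nu$ is invariant under $\ell\mapsto-\ell$.

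Let $\P_\pm$ be the law of the evidence when $H\equiv\pm1$, and let $X_t$ be the log-likelihood ratio of $\P_+$ to $\P_-$ over $[0,t]$. Under either law $X$ is a L\'evy process. For $0\le{\rm Re}\,s\le1$ we have $\E_+\e^{-sX_t}=\e^{-t\psi(s)}$, where
\[
\psi(s)=m_0s(1-s)+\int\Big(s\e^{-\ell/2}+(1-s)\e^{\ell/2}-\e^{(1/2-s)\ell}\Big)\nu(\d\ell).
\]
The information gained per epoch in the two states is $m_+=\E_+X_1=\psi'(0)$ and $m_-=-\E_-X_1=-\psi'(1)$. We assume that the average,
\begin{equation}\label{E:m}
m=\frac{m_++m_-}2=m_0+\int\ell\sinh(\ell/2)\,\nu(\d\ell),
\end{equation}
is positive and finite. By the L\'evy--Khintchine formula, this class contains every log-likelihood ratio process with stationary independent increments and finite information. The ideal observer obeys $\d y=\d X-2\sinh(y)\,\d t$, and Eq.~\eqref{E:sde} is the case $\nu=0$.

The simplest other case is that of two click trains. Clicks that agree with $H$ arrive at rate $b$, and clicks that disagree arrive at rate $a<b$. Then $\ell=\pm\ln(b/a)$ and $m=(b-a)\ln(b/a)$. Such a stream can be nearly useless. Between clicks $x$ decays like $\e^{-2t}$, so $\E|x|\le(a+b)/(a+b+2)$, and $\Err\to1/2$ if $b/a\to\infty$ at fixed $m$.

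It can also be very good. The last click has correlation $(b-a)/(a+b+2)$ with the present state, so an observer who simply repeats it errs with probability $(a+1)/(a+b+2)$. For $m>1$, the choice $b/a=m$ gives
\begin{equation}\label{E:clicks}
\Err\le\frac{a+1}{b-a}=\frac{\ln m}{m}+\frac1{m-1}.
\end{equation}
This exceeds Eq.~\eqref{E:large} by only $(\gamma+o(1))/m$, although the stream bears no resemblance to white noise.

\subsection{A lower bound on the error}

Our main result is that no other choice of $m_0$ and $\nu$ lowers the constant in Eq.~\eqref{E:large}.

\begin{theorem}\label{T:error}
There are absolute constants $C$ and $m_*$ such that every memoryless stream with $m\ge m_*$, symmetric or not, satisfies
\[
\Err\ \ge\ \frac{\ln m+1-\gamma}{m}-C\,\frac{\ln^3m}{m^2}.
\]
\end{theorem}

By Eq.~\eqref{E:large}, the infimum of the error over all memoryless streams is therefore
\[
\Err_W(m)\big(1-O(m^{-1}\ln^2m)\big).
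\]

The proof starts by reducing the problem to a single switch (see Appendix~\ref{A:single}). Up to a small remainder, the error is at least the average of
\begin{equation}\label{E:F}
F_\pm=\E_\pm\min(1,U^\pm),\qquad\text{where}\quad U^\pm=\int_0^\infty\e^{\mp X_t}\,\d t .
\end{equation}
We then show that $F_+=\E\,V(-\ln U^+)$. Here $-\ln U^+$ plays the role of the belief held just before a switch, and $V(r)$ is the mean time during which the contrary evidence gathered afterwards is at most $r$.

Large clicks have two opposite effects on this expression. They lower the belief held before the switch, so there is less to undo. They also overshoot the level at which the observer changes its mind, which wastes information. For the stream in Eq.~\eqref{E:clicks}, the first effect alone would lower the error by about $m^{-1}\ln\ln m$, so both must be computed to the last constant. The Wiener--Hopf factorization expresses both through the law of the overshoot. For a symmetric stream, our bound on their balance is the error of the trapezoid rule for an explicit function. That function is convex because the overshoot has a nonincreasing density (see Appendices~\ref{A:ladder} and~\ref{A:proof}).

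\subsection{Symmetric streams}

For symmetric streams, the comparison of mean beliefs holds at every value of $m$ and has no remainder.

\begin{theorem}\label{T:belief}
For every $m>0$, every symmetric memoryless stream with information gain $m$ satisfies $\bar y\le\bar y_W(m)$. Equality holds only if $\nu=0$.
\end{theorem}

A click acts on $x$ by a M\"obius transformation, and these transformations preserve a Hilbert norm on analytic functions in the unit disc. In that space the stationary equation is self-adjoint, and $\bar y$ is the minimum of a quadratic functional. At fixed $m$, replacing clicks by white noise increases the functional (see Appendix~\ref{A:belief}).

White noise is also the most accurate symmetric stream, to leading order, when the evidence is weak. The next bound should be compared with Eq.~\eqref{E:small} (see Appendix~\ref{A:weak}).

\begin{proposition}\label{P:weak}
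There is an absolute constant $C$ such that every symmetric memoryless stream satisfies $\Err\ge\frac12-\sqrt{m/(16\pi)}-Cm^{3/4}$.
\end{proposition}

\section{Evidence that arrives on a schedule}\label{S:schedule}

Lastly, we drop the assumption that evidence is equally likely to arrive at all times. A \emph{periodic schedule} is a source of evidence with three properties. Given the environment, the observations in disjoint time intervals are independent. Their law in an interval depends only on $H$ in that interval. Finally, the rule that produces them repeats with some period. We define $m$ as the average of the two Kullback--Leibler divergences per unit time, and we average the error over interrogation times in one period.

The discrete model from which Eq.~\eqref{E:sde} was derived in~\cite{vkj} is such a schedule. With the right spacing it is more accurate than its continuum limit. Let $m>1$, and let binary observations, each correct with probability $m/(m+1)$, arrive at intervals
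\[
\Delta t=\frac{m-1}{m+1}\cdot\frac{\ln m}{m}.
\]
The information gain is then $m$. An observer who repeats an observation of age $s$ errs with probability at most $s+1/m$. The averaged error is thus at most $(\ln m+2)/(2m)$, about half of $\Err_W(m)$ for large $m$. This factor cannot be improved (see Appendix~\ref{A:schedule}).

\begin{proposition}\label{P:schedule}
There are absolute constants $C$ and $m_*$ such that, for every periodic schedule with $m\ge m_*$, the averaged error is at least $(\ln m-\ln\ln m-C)/(2m)$.
\end{proposition}

\section{Discussion}

Outside the Gaussian case, the information gain $m$ does not determine accuracy, since streams with any given $m$ can perform arbitrarily close to chance. It does determine a ceiling. For memoryless evidence and large $m$, that ceiling is the accuracy of the SDE in~\cite{vkj}, up to a term of order $m^{-2}\ln^3m$. Making clicks sparser, varying their reliability, or treating the two states unequally gains no more than this. Making their timing regular halves the error.

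We have made several assumptions. There are two states, their switching rates are equal and known, and the observer cannot adapt the source of evidence to its current belief. Adaptive observers are studied in economics, where jumps in belief can be preferable to diffusion~\cite{zhong}. Our bounds on accuracy are also asymptotic. We do not know whether $\Err\ge\Err_W(m)$ holds exactly for every symmetric stream and every $m$. Theorems~\ref{T:error} and~\ref{T:belief} and Proposition~\ref{P:weak} suggest that it does.

Extremal questions of a similar kind arise in coding theory, where one asks which channels of a given capacity combine best or worst~\cite{ssz}. Equations closely related to that for $y$, driven by L\'evy noise, occur in the study of disordered systems~\cite{ctt}. The methods used here may help to compare sources of evidence when there are more than two alternatives.

\appendix
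\begin{center}{\bf APPENDIX}\end{center}

\noindent
Appendices~\ref{A:single}--\ref{A:proof} prove Theorem~\ref{T:error}. They use two published results, the Wiener--Hopf factorization and a formula of Patie and Savov, which are stated in Appendix~\ref{A:ladder}. Appendices~\ref{A:belief} and~\ref{A:weak} treat symmetric streams, and Appendix~\ref{A:schedule} treats schedules. Throughout, $C$ denotes an absolute constant that may change from line to line.

\section{Reduction to a single switch}\label{A:single}

Let $c=\psi(1/2)>0$, so that $\E_\pm\e^{\mp X_t/2}=\e^{-ct}$. Recall $F_\pm$ from Eq.~\eqref{E:F}.

\begin{lemma}\label{L:single}
For every memoryless stream and every $T>0$,
\[
\Err\ge\frac1{6(1+2c)}\qquad\text{and}\qquad
\Err\ge\e^{-T}\Big(\frac{F_++F_-}2-\frac{\e^{-cT}}{1-\e^{-c}}\Big).
\]
\end{lemma}

\begin{proof}
Interrogate at time $0$, and reveal $H(-T)$ to the observer. Evidence from before $-T$ is then irrelevant. We count only the errors made when $[-T,0]$ contains at most one switch.

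Suppose $H(-T)=1$. With probability $\e^{-T}$ there is no switch, and the evidence has law $\P_+$. With probability $\e^{-T}\d s$ there is a single switch, at time $-s$. The evidence then has density $\exp(-(X_0-X_{-s}))$ with respect to $\P_+$. Whichever answer the observer gives, it incurs the weight of the other possibility. The reversed increments $X_0-X_{-s}$ have the law of $X_s$, as a process in $s$. The case $H(-T)=-1$ is the same, so
\begin{equation}\label{E:genie}
\Err\ge\frac{\e^{-T}}2\sum_\pm\E_\pm\min(1,U_T^\pm),\qquad U^\pm_T=\int_0^T\e^{\mp X_s}\,\d s .
\end{equation}

Since $\E_\pm\max(1,\e^{\mp X_s})\le2$, the Cauchy--Schwarz inequality gives $\E_\pm\min(1,\e^{\mp X_s})\ge\frac12\e^{-2cs}$. Take $T=1$ in Eq.~\eqref{E:genie} and move the minimum inside the integral. We obtain
\[
\Err\ge\frac1{2\e}\int_0^1\e^{-2cs}\,\d s\ge\frac1{6(1+2c)} .
\]

For the second bound, split $[T,\infty)$ into unit intervals. Subadditivity of the square root gives
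\[
\min(1,U^\pm)-\min(1,U_T^\pm)\le\sum_{k\ge0}\Big(\int_{T+k}^{T+k+1}\e^{\mp X_s}\d s\Big)^{1/2}.
\]
The $k$th term has mean $\e^{-c(T+k)}\E_\pm(U_1^\pm)^{1/2}\le\e^{-c(T+k)}$, because $\E_\pm U_1^\pm=1$. Summing over $k$ and using Eq.~\eqref{E:genie} completes the proof.
\end{proof}

\section{Ladder heights and the belief before a switch}\label{A:ladder}

In this section and the next we assume $m_0>0$. Let $\phi_+$ be the Laplace exponent of the ascending ladder height process of $X$ under $\P_+$, and let $\phi_-$ be that of $-X$ under $\P_-$. Both processes drift to $+\infty$, so $\phi_\pm$ are Bernstein functions with $\phi_\pm(0)=0$.

The Wiener--Hopf factorization~\cite[Ch.~VI]{bertoin} states that $\psi(s)=\phi_+(s)\hat\phi(-s)$ on the imaginary axis, where $\hat\phi$ is the suitably normalized descending ladder exponent of $X$ under $\P_+$. By Fristedt's formula~\cite[Ch.~VI]{bertoin},
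\[
\ln\hat\phi(u)-\ln\hat\phi(u')=\int_0^\infty\E_+\big[\e^{u'X_t}-\e^{uX_t};\,X_t<0\big]\frac{\d t}{t},
\]
and the same formula holds for $\phi_-$ with $\E_-$ in place of $\E_+$. Since $\d\P_+=\e^{X_t}\d\P_-$, we may normalize $\phi_-$ so that $\hat\phi(u)=\phi_-(1+u)$. Analytic continuation into the strip $0\le{\rm Re}\,s\le1$ gives
\begin{equation}\label{E:WH}
\psi(s)=\phi_+(s)\,\phi_-(1-s),\qquad m_\pm=\phi_\pm'(0)\,\phi_\mp(1).
\end{equation}
In particular $0<\phi'_\pm(0)<\infty$.

For a nonzero Bernstein function $\phi$, let $G_\phi$ be the unique log-convex solution of $G(s+1)=\phi(s)G(s)$ on $(0,\infty)$ with $G(1)=1$. Its Weierstrass product gives $G_\phi'(1)=-\gamma_\phi$, where
\[
\gamma_\phi=\lim_{n\to\infty}\Big(\sum_{k=1}^n\frac{\phi'(k)}{\phi(k)}-\ln\phi(n)\Big).
\]
Patie and Savov~\cite{ps} proved that a L\'evy process $X$ that drifts to $+\infty$, with ascending and descending factors $\phi_+$ and $\hat\phi$, satisfies
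\[
\E\Big(\int_0^\infty\e^{-X_t}\d t\Big)^{s}=\hat\phi(0)\,\frac{\Gamma(1+s)\,G_{\hat\phi}(-s)}{G_{\phi_+}(1+s)},\qquad-1<s<0 .
\]
In our case $\hat\phi(0)G_{\hat\phi}(u)=G_{\phi_-}(1+u)$. Taking the left derivative at $s=0$, which is justified by monotone convergence, we obtain
\begin{equation}\label{E:logU}
-\E_+\ln U^+=\gamma-\gamma_{\phi_+}-\gamma_{\phi_-}.
\end{equation}

To estimate these constants, let $\phi$ be a Bernstein function with $\phi(0)=0$ and $0<\phi'(0)<\infty$. Then
\begin{equation}\label{E:Z}
\frac{\phi(s)}{s\phi'(0)}=\E\,\e^{-sZ},
\end{equation}
where $Z\ge0$ is the stationary overshoot of the associated subordinator. Apart from a possible atom at $0$, $Z$ has a nonincreasing density, proportional to the tail of the L\'evy measure. Write $\E_s$ for expectation under the law of $Z$ weighted by $\e^{-sZ}$ and renormalized, and set
\[
\chi(s)=\E_sZ=\frac1s-\frac{\phi'(s)}{\phi(s)}\in\Big[0,\frac1s\Big].
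\]

\begin{lemma}\label{L:trap}
There is an absolute constant $c_1>0$ such that
\[
\gamma_\phi=\gamma-\ln\phi(1)-\tfrac12\chi(1)-\delta\qquad\text{with}\quad\delta\ge c_1\chi(1)^2 .
\]
\end{lemma}

\begin{proof}
Insert $\phi'(k)/\phi(k)=1/k-\chi(k)$ and $\ln\phi(n)=\ln\phi(1)+\ln n-\int_1^n\chi$ into the definition of $\gamma_\phi$. Since $\chi(n)\to0$, the identity holds with $\delta$ equal to the error of the trapezoid rule,
\begin{equation}\label{E:delta}
\delta=\sum_{k\ge1}\Big(\frac{\chi(k)+\chi(k+1)}2-\int_k^{k+1}\chi\Big)=\frac12\int_1^\infty\{s\}(1-\{s\})\,\chi''(s)\,\d s ,
\end{equation}
where $\{s\}$ is the fractional part of $s$.

Now $\chi''(s)$ is the third central moment of $Z$ under $\E_s$. Under this law, $Z$ has a density $p$ on $(0,\infty)$ for which $\e^{sz}p(z)$ is nonincreasing. By Khinchine's representation~\cite[Sec.~V.9]{feller}, $Z$ has the law of $\Theta Y$, where $\Theta$ is uniform on $[0,1]$ and independent of $Y\ge0$. On $(0,\infty)$ the law of $Y$ is $-z\,\d p(z)$, which is at least $szp(z)\,\d z$. Since $\E Z^j=\E Y^j/(j+1)$,
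\[
\chi''(s)=\tfrac14\big(\E Y^3-2\,\E Y\,\E Y^2+(\E Y)^3\big)=\tfrac14\E\big[Y(Y-\E Y)^2\big]\ge\tfrac s4\,\E_s\big[Z^2(Z-\E Y)^2\big].
\]
For every real $a$,
\[
\E\big[Z^2(Z-a)^2\,\big|\,Y\big]=Y^2\Big(\frac{Y^2}5-\frac{aY}2+\frac{a^2}3\Big)\ge\frac{Y^4}{80}.
\]
Using $\E Y^4=5\,\E_sZ^4$, we conclude that for $s\ge1$,
\[
\chi''(s)\ge\frac s{64}\,\E_sZ^4\ge\frac s{64}\,\E_1\big[Z^4\e^{-(s-1)Z}\big].
\]

The function $z\mapsto z^2\int_0^\infty\{u\}(1-\{u\})(1+u)\e^{-uz}\d u$ is positive and continuous on $(0,\infty)$. It tends to $1/6$ at $0$ and to $1$ at $\infty$, so it has a positive lower bound. Eq.~\eqref{E:delta} now gives $\delta\ge c_1\E_1Z^2\ge c_1\chi(1)^2$.
\end{proof}

\section{The lower bound on the error}\label{A:proof}

Let $Z_\pm$, $\chi_\pm$ and $\delta_\pm$ be the quantities associated with $\phi_\pm$, and set
\[
d=\tfrac12\big(\chi_-(1)-\chi_+(1)\big),\qquad\delta=\delta_++\delta_- .
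\]
Since $\chi_\pm(1)\ge0$, Lemma~\ref{L:trap} gives $\delta\ge4c_1d^2$. The next bound holds for all values of $m_\pm$.

\begin{lemma}\label{L:one}
If $m_0>0$, then $\;m_\mp F_\pm\ \ge\ \ln m_\mp+1-\gamma\pm d+\delta$.
\end{lemma}

\begin{proof}
Exchanging the two states exchanges the two inequalities, so we treat $F_+$. Write $U=U^+$ and $F(a)=\E_+\min(a,U)$.

\emph{Step 1.} We use a standard device for exponential functionals~\cite{by}. The tail $R_t=\int_t^\infty\e^{-X_s}\d s$ decreases from $U$ to $0$, so
\[
\min(a,U)=\int_0^\infty\e^{-X_t}\,\mathbf 1\{R_t\le a\}\,\d t .
\]
Under $\P_+$, the variable $\e^{X_t}R_t$ is independent of $X_t$ and has the law of $U$. The factor $\e^{-X_t}$ changes the law of $X_t$ from $\P_+$ to $\P_-$. Therefore
\begin{equation}\label{E:FV}
F(a)=\E_+V(\ln a-\ln U),\qquad V(r)=\int_0^\infty\P_-(-X_t\le r)\,\d t .
\end{equation}

\emph{Step 2.} We show that averaging over the overshoot removes all lattice oscillations from $V$. The function $1/\phi_+$ is completely monotone. Hence there is a variable $J\ge0$ with $\E\,\e^{-uJ}=\phi_+(1)/\phi_+(1+u)$ for $u>-1$, and $\E J=1-\chi_+(1)$. For $0<s<1$, Eqs.~\eqref{E:WH} and~\eqref{E:Z} give
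\[
\E\,\e^{-sZ_-}\int\e^{-sr}\,\d V(r)=\frac{\phi_-(s)}{s\phi_-'(0)}\cdot\frac1{\psi(1-s)}=\frac{\E\,\e^{sJ}}{s\,m_-}.
\]
By uniqueness of two-sided Laplace transforms, for all real $r$,
\begin{equation}\label{E:linear}
\E\,V(r-Z_-)=\frac{\E\max(r+J,0)}{m_-}\ge\frac{r+1-\chi_+(1)}{m_-}.
\end{equation}

\emph{Step 3.} The variable $\e^{-Z_-}\phi_-'(0)/\phi_-(1)$ has mean one, and $F$ is concave. Jensen's inequality, followed by Eqs.~\eqref{E:FV} and~\eqref{E:linear}, gives
\[
m_-F(1)\ge m_-\,\E\,F\Big(\frac{\phi_-'(0)}{\phi_-(1)}\e^{-Z_-}\Big)\ge\ln\frac{\phi_-'(0)}{\phi_-(1)}-\E_+\ln U+1-\chi_+(1).
\]
By Eq.~\eqref{E:logU} and Lemma~\ref{L:trap},
\[
-\E_+\ln U=-\gamma+\ln\big(\phi_+(1)\phi_-(1)\big)+\tfrac12\big(\chi_+(1)+\chi_-(1)\big)+\delta .
\]
Substituting this, and using $\phi_-'(0)\phi_+(1)=m_-$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:error}]
Adding an independent white noise signal cannot increase the error, and the claimed bound is continuous in $m$. We may therefore assume $m_0>0$. We may also assume $\Err\le2\ln m/m$, since otherwise there is nothing to prove. For large $m$, the first part of Lemma~\ref{L:single} then gives $c\ge m/(30\ln m)$. Since $\psi$ is concave on $[0,1]$ and vanishes at both ends, $m_\pm\ge2c$. Writing $m_\pm=m(1\pm\eta)$, we obtain
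\[
1-\eta^2\ge1-|\eta|\ge\frac1{15\ln m}.
\]

Let $A=\ln m+1-\gamma$. Adding the two bounds in Lemma~\ref{L:one},
\[
\frac m2(F_++F_-)\ge\frac{A+\delta+\eta d+\frac12\ln(1-\eta^2)-\eta\artanh\eta}{1-\eta^2}.
\]
We have $\delta+\eta d\ge4c_1d^2+\eta d\ge-\eta^2/(16c_1)$, and
\[
\eta\artanh\eta-\tfrac12\ln(1-\eta^2)=\sum_{k\ge1}\Big(\frac1{2k-1}+\frac1{2k}\Big)\eta^{2k}\le\eta^2\big(2-\ln(1-\eta^2)\big).
\]
It follows that
\[
\frac m2(F_++F_-)\ge A+\frac{\eta^2}{1-\eta^2}\Big(A-\frac1{16c_1}-2-\ln(15\ln m)\Big)\ge A
\]
once $m$ exceeds an absolute constant. Now apply the second part of Lemma~\ref{L:single} with $T=2\ln m/c\le60\ln^2m/m$. For large $m$ this gives
\[
\Err\ge\Big(1-\frac{60\ln^2m}m\Big)\Big(\frac Am-\frac2{m^2}\Big)\ge\frac Am-C\frac{\ln^3m}{m^2}.\qedhere
\]
\end{proof}

\section{A variational formula for the mean belief}\label{A:belief}

\emph{The stationary equation.} Let $\nu$ be symmetric, and write $c_\ell=\cosh(\ell/2)$ and $s_\ell=\sinh(\ell/2)$. Given the past evidence, clicks arrive with intensity $(c_\ell+s_\ell x)\nu(\d\ell)$. A click moves $x$ to $x_\ell=(c_\ell x+s_\ell)/(c_\ell+s_\ell x)$. Define
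\[
S_\ell f(x)=(c_\ell+s_\ell x)f(x_\ell),\qquad
\cL f=\frac{m_0}4(1-x^2)^2f''+\frac12\int\big(S_\ell f+S_{-\ell}f-2c_\ell f\big)\nu(\d\ell).
\]
The posterior mean has generator $\cL-2x\partial_x$. By stationarity,
\begin{equation}\label{E:stat}
2\,\E[xf'(x)]=\E[\cL f(x)],\qquad f\in C^2[-1,1].
\end{equation}

The operator $\cL$ annihilates affine functions and is nonpositive on concave ones, and $\cL f(\pm1)=0$. By Eq.~\eqref{E:m}, the function $xy=2x\artanh x$ satisfies $\cL(xy)=m$ on $(-1,1)$. For $r<1$, the function $f=-\ln(1-r^2x^2)$ has $f''\le4(1-x^2)^{-2}=(xy)''$, so $\cL f\le m$. Inserting $f$ into Eq.~\eqref{E:stat} and letting $r\to1$, we find that the moments $\mu_n=\E x^n$ satisfy
\begin{equation}\label{E:moments}
\mu_2+\mu_4+\mu_6+\cdots\le m/4 .
\end{equation}

\emph{An invariant norm.} Let $\cH$ be the Hilbert space of real power series $f=\sum a_nz^n$, modulo affine functions, with norm
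\[
\|f\|^2=\sum_{n\ge2}n(n-1)a_n^2=\frac1\pi\int_{|z|<1}|f''(z)|^2(1-|z|^2)\,\d A .
\]
Such series converge uniformly on the closed disc. We have
\[
(S_\ell f)''(z)=(c_\ell+s_\ell z)^{-3}f''(z_\ell),\qquad 1-|z_\ell|^2=\frac{1-|z|^2}{|c_\ell+s_\ell z|^2},
\]
and the map $z\mapsto z_\ell$ has Jacobian $|c_\ell+s_\ell z|^{-4}$. Thus $S_\ell$ is a strongly continuous group of isometries of $\cH$. (This is part of a classical unitary representation of ${\rm SL}_2(\mathbb R)$~\cite{bargmann}.) Its skew-adjoint generator $D$ acts on polynomials by
\[
Dz^n=\tfrac12\big(nz^{n-1}-(n-1)z^{n+1}\big),\qquad\big(D^2-\tfrac14\big)f=\tfrac14(1-z^2)^2f''.
\]
Let $N$ be the self-adjoint operator $Nz^n=nz^n$. Then $\|Df\|\le C\|Nf\|$ on polynomials, so $\dom N\subset\dom D$.

On $\dom D$ define the symmetric form
\[
B(f,g)=m_0\Big(\tfrac14\langle f,g\rangle+\langle Df,Dg\rangle\Big)+\int\Big((c_\ell-1)\langle f,g\rangle+\tfrac12\langle S_\ell f-f,S_\ell g-g\rangle\Big)\nu(\d\ell).
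\]
Since $S_\ell^*=S_{-\ell}$, we have $B(f,g)=-\langle\cL f,g\rangle$ when $f$ is a polynomial. Now $\|S_\ell f-f\|\le|\ell|\,\|Df\|$, and for $\ell\ne0$ we have $\ell^2/2\le\ell s_\ell$ and $c_\ell-1<\ell s_\ell/4$. Eq.~\eqref{E:m} therefore gives
\begin{equation}\label{E:compare}
0\le B(f,f)\le B_W(f,f):=m\Big(\tfrac14\|f\|^2+\|Df\|^2\Big),
\end{equation}
and the second inequality is strict if $\nu\neq0$ and $f\ne0$. Note that $B_W$ is the form associated with white noise.

\emph{The variational formula.} Summing over even $n\ge2$, set
\[
w=\sum\frac{z^n}{n(n-1)},\qquad v=\sum\frac{\mu_nz^n}{n(n-1)}.
\]
For even $f\in\cH$ we have $\langle f,w\rangle=f(1)-f(0)$ and $\langle f,v\rangle=\E f(x)-f(0)$. By Eq.~\eqref{E:moments}, $v\in\dom N$. Moreover,
\begin{equation}\label{E:ybar}
2\langle w,Nv\rangle=2\sum\frac{\mu_n}{n-1}=\E[2x\artanh x]=\bar y .
\end{equation}

Although $w\notin\dom N$, it does belong to $\dom D$. To see this, let $w_r(z)=w(rz)$ with $r<1$. For odd $n\ge3$, the coefficient of $z^n$ in $Dw_r$ is
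\[
-\frac{r^{n-1}}2\Big(\frac1{n(n-1)}+\frac{1-r^2}n\Big).
\]
The first part converges in $\cH$ as $r\to1$, and the second has squared norm $O(1-r)$. Since $D$ is closed, $w_r\to w$ in the graph norm of $D$.

If $f$ is an even polynomial, then $\cL f$ is even and vanishes at $1$. Hence $B(f,w-v)=\E[\cL f(x)]$, and Eq.~\eqref{E:stat} becomes
\begin{equation}\label{E:weakform}
B(f,w-v)=2\langle f,Nv\rangle .
\end{equation}
By Eq.~\eqref{E:compare}, both sides are continuous in the graph norm of $D$. Thus Eq.~\eqref{E:weakform} holds for all even $f\in\dom N$, and for $f=w$.

For even $g\in\dom N$, let
\[
Q(g)=2\langle g,Ng\rangle+B(w-g,w-g).
\]
Eq.~\eqref{E:weakform} gives $Q(v+f)=Q(v)+2\langle f,Nf\rangle+B(f,f)$, so $v$ minimizes $Q$. Applying Eq.~\eqref{E:weakform} with $f=w$ and $f=v$, and then Eq.~\eqref{E:ybar}, gives $Q(v)=\bar y$. We have shown that
\begin{equation}\label{E:var}
\bar y=\min_gQ(g).
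\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:belief}]
Let $Q_W$ and $v_W$ be the functional and its minimizer for white noise with the same $m$. By Eqs.~\eqref{E:compare} and~\eqref{E:var},
\[
\bar y\le Q(v_W)\le Q_W(v_W)=\bar y_W(m).
\]
We have $v_W\ne w$ because $\mu_2<1$. Hence the second inequality is strict when $\nu\ne0$.
\end{proof}

\section{Weak evidence}\label{A:weak}

\begin{proof}[Proof of Proposition~\ref{P:weak}]
Let $\tau=\tanh(|\ell|/2)$. By Taylor's formula,
\[
\tfrac12\big(S_\ell f+S_{-\ell}f-2c_\ell f\big)(x)=c_\ell\int f''(x+u)\,k_x(u)\,\d u,
\]
where
\[
k_x(u)=\tfrac12\max\big(\tau(1-x^2)-|u|-\tau xu,\,0\big).
\]
All these kernels are supported in $|u|\le2\tau$, where $|k_x-k_0|\le\frac32\tau|x|$. Hence $\int|k_x-k_0|\,\d u\le6\tau^2|x|$. Also $\int\tau^2c_\ell\,\nu(\d\ell)\le(m-m_0)/2$. For $f(x)=\cos(tx)$, replacing $k_x$ by $k_0$ and $(1-x^2)^2$ by $1$ therefore gives
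\[
\big|\cL f(x)+\omega(t)f(x)\big|\le3mt^2|x|,\qquad
\omega(t)=\frac{m_0t^2}4+\int(1-\cos t\tau)\,c_\ell\,\nu(\d\ell)\in\Big[0,\frac{mt^2}4\Big].
\]

Let $\varphi(t)=\E\cos(tx)$. Eq.~\eqref{E:moments} gives $\E|x|\le\sqrt m/2$, so Eq.~\eqref{E:stat} implies $|2t\varphi'+\omega\varphi|\le\frac32m^{3/2}t^2$. The solution of $2t\varphi_0'+\omega\varphi_0=0$ with $\varphi_0(0)=1$ satisfies $\e^{-mt^2/16}\le\varphi_0(t)\le1$. By variation of constants, $|\varphi-\varphi_0|\le\min(m^{3/2}t^2,2)$. Thus
\[
\E|x|=\frac2\pi\int_0^\infty\frac{1-\varphi(t)}{t^2}\,\d t\le\frac2\pi\int_0^\infty\frac{1-\e^{-mt^2/16}}{t^2}\,\d t+Cm^{3/4}=\sqrt{\frac m{4\pi}}+Cm^{3/4}.
\]
The claim follows from $\Err=(1-\E|x|)/2$.
\end{proof}

\section{Periodic schedules}\label{A:schedule}

The argument is a change of measure of the kind used for lower bounds in change detection~\cite{lai}.

\begin{proof}[Proof of Proposition~\ref{P:schedule}]
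Let $p=\ln m/m$, $L=\ln(1/p)$ and $T=L/m$. For large $m$ we have $0<T\le p$. Interrogate at time $t$, and reveal $H(t-T)$, as in Lemma~\ref{L:single}. Suppose that $H(t-T)=1$.

Let $P$ be the law of the evidence in $(t-T,t]$ if there is no switch, and let $P_s$ be its law if there is a single switch at time $t-s$. By independence, the divergence of $P_s$ from $P$ equals the information $I_-(t,s)$ gained during $(t-s,t]$ in state $-1$. If $M$ is the event that the observer answers $-1$, the conditional error is at least $\e^{-T}\Lambda$, where
\[
\Lambda=P(M)+\int_0^T\big(1-P_s(M)\big)\,\d s .
\]

If $P(M)\ge p$, then $\Lambda\ge T$. Otherwise, the data processing inequality gives $I_-(t,s)\ge L\,P_s(M)-\ln2$. In both cases,
\[
\Lambda\ge\int_0^T\Big(1-\frac{I_-(t,s)+\ln2}L\Big)\d s .
\]
The same bound holds with $I_+$ when $H(t-T)=-1$. The average of $(I_++I_-)/2$ over $t$ in one period is $ms$. The averaged error is therefore at least
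\[
\e^{-T}\Big(T-\frac{mT^2}{2L}-\frac{T\ln2}L\Big)=\e^{-T}\,\frac{L-2\ln2}{2m}\ge\frac{\ln m-\ln\ln m-C}{2m}.\qedhere
\]
\end{proof}

\end{document}
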